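# Symmetry Breaking in Two-Stage Adaptive Estimation of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether two-stage adaptive sensing of an i.i.d. Bernoulli–Gaussian signal should begin by measuring all components equally. Earlier work on the mean $q$th-power error over the signal support takes this to follow from symmetry. We show that it can fail. In the limit of large dimension, the optimal two-stage error is the lower convex envelope, in the budget, of the best error attainable with a uniform first stage. If the nonzero amplitudes have nonzero mean, the two errors differ at all budgets below a critical value, for every $q>0$ and every sparsity level. In that range an asymptotically optimal policy ignores a positive fraction of the components. The ratio of the two errors becomes unbounded as the mean grows and the fraction of nonzero components vanishes. For $q\ge2$ we prove two converses: a uniform first stage is asymptotically optimal at every budget if the mean is zero, and for any mean once the signal-to-noise ratio per component is at least $2/q$, which is 0 dB for mean squared error. The zero-mean statement fails for sufficiently small $q$ and sufficiently sparse signals.

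**Index Terms.** Adaptive sensing, sparse signals, resource allocation, symmetry breaking, value of information.

## I. Introduction

Adaptive sensing uses early measurements of a signal to decide where later measurements are taken. For sparse signals, this allows most of the sensing effort to be moved onto the support [1]–[5]. A common design has two stages: a survey of all components, followed by a second look at the promising ones. Such a design was optimized by Bashan, Raich and Hero [3], and related policies have been developed for several classes of targets [6] and for moving targets [7].

Wei and Hero [2] formulated the estimation of the nonzero amplitudes of a Bernoulli–Gaussian signal as a dynamic program. In [1] they bounded the error of the resulting two-stage policy in terms of Chernoff coefficients. Both papers restrict the first stage to equal efforts, on the ground that the prior is symmetric in the components, and they call the best such policy the optimal two-stage policy [1, Sec. III-A], [2, Sec. III-A].

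Symmetry implies that every permutation of an optimal allocation is optimal. It does not imply that the average of these permutations is optimal, which would follow from convexity. The second-stage problem is convex, but the first stage also produces information, and its cost-to-go need not be convex. We therefore ask: *when is a uniform first stage optimal, and how much can it lose?*

Related effects are known elsewhere. Radner and Stiglitz [8] showed that the value of information can be nonconcave. Frazier and Powell [9] found that in ranking and selection it can pay to ignore some of many identical alternatives, and that the value of information is eventually concave. Wei [10] treated nonconvex allocation over multiple hypothesis tests. Lagrangian relaxation was applied to adaptive search in [4], and convexification in large separable problems is classical [11]. The lower bounds in [12], [13] concern minimax estimation, detection and support recovery, and do not identify optimal first stages. To our knowledge, the question above has not been studied for the model of [1], [2].

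Our results concern large signal dimension. They use the parameters of [1]: the fraction $p$ of nonzero components, the squared ratio $s$ of the mean amplitude to its standard deviation, and the product $r$ of signal-to-noise ratio (SNR) and sensing budget per component.

- Theorem 1 gives the limiting errors with and without the uniformity restriction. They are the min-max and max-min values of one function of two scalars. This step is a standard duality argument, and the remaining results determine when the two values agree.
- Theorem 2 shows that for $s>0$ a uniform first stage is strictly suboptimal on an interval $0<r<r_c$. The optimal gain over non-adaptive sensing is $1+\Theta(r)$ as $r\to0$. A uniform first stage gives $1+o(r)$, and the low-SNR guarantee in [1, Thm. 3] is $1+\Theta(r^2)$.
- Theorem 3 shows that for $q\ge2$ a uniform first stage is optimal whenever $r\ge2/q$, for all $p$ and $s$, and at every $r$ when $s=0$. Proposition 1 shows that the last statement needs a restriction on $q$.
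- Theorem 4 shows that for $s\to\infty$ and $p\le1/s$, the uniform-first-stage error drops abruptly from its prior value to zero, while the optimal error decreases linearly. Their ratio is unbounded.

For $q\ge2$ and $s>0$, the range $r_c<r<2/q$ is covered by the formulas of Theorem 1, but we do not prove that it contains no further transition.

Sections II and III describe the model and the policies. Section IV presents the results, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem formulation

The components $x_1,\dots,x_N$ are independent. Each has an indicator $I_i$ with $\mathbb P(I_i=1)=p\in(0,1)$. We have $x_i=0$ if $I_i=0$, and $x_i\sim\mathcal N(\mu,\sigma^2)$ if $I_i=1$. Put $s=\mu^2/\sigma^2$, and normalize so that $\sigma=1$ and $\mu=\sqrt s$.

Effort is measured in units of precision. Effort $m>0$ on component $i$ yields $x_i+Z/\sqrt m$ with fresh standard Gaussian noise $Z$, and zero effort yields no observation. A two-stage policy chooses efforts $m_i\ge0$ and observes $y_1,\dots,y_N$. It then chooses efforts $n_i\ge0$ as functions of these observations, subject to
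$$\sum_{i=1}^N(m_i+n_i)\le Nr$$
for every outcome. In the notation of [1], $m_i=r\lambda_i(0)$ and $n_i=r\lambda_i(1)$. Randomizing the first stage does not help, since one can condition on the random choice.

The loss is $\sum_iI_i|\hat x_i-x_i|^q$ with $q>0$. Throughout,
$$\rho=\frac q2,\qquad \gamma=\frac1{1+\rho}=\frac2{q+2}.$$
Given all the data and $I_i=1$, the amplitude $x_i$ is Gaussian with precision $b_i=1+m_i+n_i$, and its conditional mean is the best estimate [2]. Dividing the expected loss by its value with no observations gives the normalized error
$$\frac1{Np}\sum_{i=1}^N\mathbb E\big[\pi_ib_i^{-\rho}\big],\qquad \pi_i=\mathbb P(I_i=1\mid y_i).\tag{1}$$

Let $J_N(r)$ be the infimum of (1) over all two-stage policies. Let $U_N(r)$ be the infimum over policies with $m_1=\dots=m_N$, which is the quantity analyzed in [1]. Non-adaptive uniform sensing has error $(1+r)^{-\rho}$. The *gain* of a policy is this value divided by the error of the policy.

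Consider one component with first-stage effort $m$, and write $\mathbb E_0,\mathbb E_1$ for expectation given $I=0$ and $I=1$. Put
$$t=1+m,\qquad Y=my,\qquad z=\frac{\sqrt s+Y}{\sqrt t},$$
with $Y=0$ if $m=0$. The likelihood ratio and posterior probability are
$$L=t^{-1/2}e^{(z^2-s)/2},\qquad \pi=\frac{pL}{1-p+pL}.\tag{2}$$
The statistic $z$ has law $\mathcal N(\sqrt{s/t},\,m/t)$ given $I=0$, and $\mathcal N(\sqrt{st},\,m)$ given $I=1$.

## III. Effort allocation policies

### A. Single-component rules

A *rule* consists of a first-stage effort $m$ and a final precision $b=b(y)\ge t$. Its *cost* is $\mathbb Eb-1$, and its *error* is $p^{-1}\mathbb E[\pi b^{-\rho}]=\mathbb E_1b^{-\rho}$.

Fix $m$ and a price $c>0$ per unit of effort. Pointwise minimization shows that error plus $c$ times cost is minimized by
$$b_{c,m}=t\max\{1,(\pi/\ell)^\gamma\},\qquad \ell=\frac{pc}{\rho}\,t^{1+\rho}.\tag{3}$$
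This is the water-filling allocation of [2] with a fixed multiplier. Define
$$H(c,m)=\mathbb E\big[p^{-1}\pi b_{c,m}^{-\rho}+c(b_{c,m}-1)\big],\qquad R(c,m)=\mathbb Eb_{c,m}-1.$$
Both are one-dimensional integrals and are jointly continuous. The function $H$ is concave in $c$, with $\partial_cH=R$. Moreover $H(c,m)\ge cm$ and $H(c,0)\le1$. Hence $H(c)=\min_{m\ge0}H(c,m)$ is attained on a nonempty compact set $M(c)\subset[0,1/c]$.

As $c$ varies, $R(c,m)$ takes every value in $[m,\infty)$. The least error among rules with first-stage effort $m$ and cost at most $r$ is therefore $\sup_c\{H(c,m)-cr\}$, and it is attained by a rule of the form (3) if $m\le r$. This supremum is lower semicontinuous in $(m,r)$, and is infinite for $m>r$. Thus
$$U(r)=\min_{m\ge0}\,\sup_{c>0}\,\{H(c,m)-cr\}\tag{4}$$
is the least error of any rule of cost at most $r$. It is lower semicontinuous, and $U(0)=1$.

### B. Policies with one or two first-stage levels

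Take two rules with bounded $b$, costs $r_1,r_2$ and errors $e_1,e_2$. Let $\theta\in[0,1]$ satisfy $\theta r_1+(1-\theta)r_2\le r$. Apply the first rule to $\lfloor\theta N\rfloor$ components and the second to $\lfloor(1-\theta)N\rfloor$ others. If the requested second-stage efforts exceed the remaining budget, scale them down by a common factor.

The requests are independent and bounded, and their expected total is within the remaining budget. The expected shortfall is thus $O(\sqrt N)$. Each unit of shortfall increases (1) by at most $\rho/(Np)$, so the policy has error at most
$$\theta e_1+(1-\theta)e_2+O(N^{-1/2}).\tag{5}$$
Its first stage is uniform when $\theta=1$.

## IV. Performance limits

### A. Optimal error: large $N$ and fixed fraction $p$

Exchanging the two optimizations in (4) gives
$$J(r)=\sup_{c>0}\,\min_{m\ge0}\,\{H(c,m)-cr\}\quad(r>0),\qquad J(0)=1.\tag{6}$$

**Theorem 1.** *Fix $p\in(0,1)$, $s\ge0$, $q>0$ and $r>0$. Then*
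$$0\le U_N(r)-U(r)=O(N^{-1/2}),\qquad 0\le J_N(r)-J(r)=O(N^{-1/2}),$$
*and $J$ is the lower convex envelope of $U$. The supremum in (6) is attained. For any maximizing price $c$, the error $J(r)$ is achieved asymptotically by mixing two rules (3) with $m_1,m_2\in M(c)$. In particular, $U(r)=J(r)$ if $M(c)$ is a single point.*

*Proof.* For any policy, the pointwise minimality of (3) gives
$$\mathbb E[p^{-1}\pi_ib_i^{-\rho}+c(b_i-1)]\ge H(c,m_i).$$
Averaging over $i$ shows that (1) is at least $N^{-1}\sum_iH(c,m_i)-cr$ for every $c$. Hence $J_N\ge J$ and $U_N\ge U$. The upper bound on $U_N$ follows from (5).

The function $H(c)-cr$ tends to $0$ as $c\to0$ and to $-\infty$ as $c\to\infty$. Relax $b\ge t$ to $b>0$ and use $\mathbb E\pi^\gamma\ge p$. This gives $H(c)\ge Kc^{1-\gamma}-c$ for some $K>0$. So $J(r)>0$, and the supremum is attained at some $c>0$.

At such a $c$, the number $r$ is a supergradient of $H(\cdot)$. By Danskin's theorem [14, Prop. B.25], these supergradients form the convex hull of $\{R(c,m):m\in M(c)\}$. Thus $r=\theta r_1+(1-\theta)r_2$, where $r_j=R(c,m_j)$ and $m_j\in M(c)$. The corresponding rules have errors $H(c)-cr_j$, whose weighted average is $J(r)$.

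Now (5) gives the upper bound on $J_N$. We also obtain $J(r)\ge\theta U(r_1)+(1-\theta)U(r_2)$. Since $J$ is convex and $J\le U$, it is the lower convex envelope of $U$. ∎

From now on, a uniform first stage is called *optimal at $r$* if $U(r)=J(r)$. If it is not, then $J_N(r)<U(r)\le U_N(r)$ for all large $N$. We will also use the following consequence of $H(c)\le1$: every maximizing price in (6) satisfies
$$cr\le1-J(r)<1.\tag{7}$$

### B. Failure of the uniform first stage: nonzero mean and low budget

The largest error reduction per unit of effort that any rule can achieve is
$$\kappa=\sup_{r>0}\frac{1-U(r)}r.$$

**Theorem 2.** *Fix $p\in(0,1)$, $q>0$ and $s>0$. Then $\kappa>q/2$, and the supremum has a smallest maximizer $r_c\in(0,2/q)$. For $0<r<r_c$,*
$$J(r)=1-\kappa r<U(r).$$
*In this range it is asymptotically optimal to apply the best rule of cost $r_c$ to a fraction $r/r_c$ of the components, and never to observe the rest. As $r\to0$, the optimal gain is $1+(\kappa-q/2)r+O(r^2)$, whereas the best gain with a uniform first stage is $1+o(r)$.*

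The proof is in Appendix A. Below $r_c$, additional budget should be used to survey more components at the same precision.

The mean enters through the speed at which beliefs move. For $s>0$, effort $m$ changes $\pi$ by order $\sqrt m$, and responding to this change is worth order $m$. At the price $c=\rho$, the net loss from committing that effort in advance is only of order $m^2$. For $s=0$, the change in $\pi$ is of order $m$, so benefit and loss have the same order.

*Remark.* The rule (3) is nondecreasing in $L$, so $\mathbb E_1b\ge\mathbb E_0b$. If the rule is held fixed and $p$ is lowered, its cost does not increase and its error is unchanged. Hence $\kappa$ is nonincreasing in $p$, and the first-order gain persists as $p\to0$. The achievability bounds of [1] are not contradicted. At low budgets they describe a policy that is not optimal.

### C. Optimality of the uniform first stage: $q\ge2$

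**Theorem 3.** *Let $q\ge2$ and $p\in(0,1)$. A uniform first stage is optimal at $r$ whenever a maximizing price in (6) is at most $q/2$. In particular, it is optimal*

*(a) at every $r\ge2/q$, for every $s\ge0$;*

*(b) at every $r>0$, if $s=0$.*

The proof compares the marginal cost and the marginal benefit of first-stage effort. For $\ell<1$, write $\operatorname{logit}\pi=\log(\pi/(1-\pi))$ and define
$$\alpha=s+\log t+2(\operatorname{logit}\ell-\operatorname{logit}p),\qquad X=\operatorname{logit}\pi-\operatorname{logit}\ell=\frac{z^2-\alpha}2,$$
$$A=\mathbb E_0(1-e^X)^+,\qquad B=\frac\gamma2\,\mathbb E_0\big[z^2(\pi/\ell)^\gamma(1-\pi);\,X>0\big].$$
For fixed $c$, both $\ell$ and $\alpha$ increase with $m$. The next two lemmas are proved in Appendix B.

**Lemma 1.** *For $m>0$, we have $\partial_mH=c(1-p)(A-B)$ if $\ell<1$, and $\partial_mH>0$ if $\ell\ge1$.*

**Lemma 2.** *If $q\ge2$ and $c\le\rho$, then $A/B$ is strictly increasing in $m$ on the interval where $m>0$, $\alpha>0$ and $\ell<1$.*

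*Proof of Theorem 3.* Let $c\le\rho$. Where $\alpha\le0$, we have $A=0<B$. By the two lemmas, $\partial_mH$ therefore has at most one zero, and can change sign only from negative to positive. So $M(c)$ is a single point, and Theorem 1 gives the first assertion. Part (a) follows from (7).

For (b), take $s=0$ and $c=\rho$. Then $\ell=pt^{1+\rho}>p$ and $\alpha>0$ for small $m>0$. Since $\mathbb E_0L=1$,
$$A\ge1-\mathbb E_0e^X\ge1-p/\ell\ge(2+o(1))m\qquad(m\to0).$$
On $\{X>0\}$ we have $\pi/\ell\le e^X\le e^{z^2/2}$. Since $\gamma\le1/2$,
$$B\le\tfrac14\mathbb E_0[z^2e^{z^2/4}]=(\tfrac14+o(1))m.$$
Thus $\partial_mH>0$ for small $m$, and hence for all $m>0$. It follows that $H(\rho)=H(\rho,0)=1$, so $J(r)\ge1-\rho r$. By (7), every maximizing price is at most $\rho$. ∎

Theorems 2 and 3 combine as follows.

**Corollary 1.** *For $q\ge2$ and any $p\in(0,1)$, a uniform first stage is optimal at all budgets if and only if $\mu=0$. For mean squared error, it is optimal at all $r\ge1$, whatever the prior parameters.*

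Some restriction on $q$ is necessary here, as shown in Appendix C.

**Proposition 1.** *For every $s\ge0$, including $s=0$, there is an $r_1$ with the following property. For each $r\ge r_1$, we have $J(r)<U(r)$ once $p$ and $q$ are sufficiently small, depending on $r$ and $s$.*

### D. Loss from a uniform first stage: large mean and vanishing fraction $p$

**Theorem 4.** *Fix $q>0$. Let $s\to\infty$ with $0<p\le1/s$, and put $r_0=2\log(s)/s$. Then $r_c\sim r_0$ and $\kappa\sim1/r_0$. For each fixed $\theta>0$,*
$$J(\theta r_0)\to(1-\theta)^+,\qquad U(\theta r_0)\to\begin{cases}1,&\theta<1,\\0,&\theta>1.\end{cases}$$
*Consequently, for every $q>0$, the ratio $U(r)/J(r)$ is unbounded over $p$, $s$ and $r$.*

The proof is in Appendix D. A second look that substantially reduces the error needs effort of order one, so it is affordable for only about a fraction $r_0$ of the components. The survey must bring its false-alarm rate down to this level, which takes precision about $r_0$.

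With 99% of that budget, a uniform survey removes asymptotically none of the error. Surveying 99% of the components at full precision removes asymptotically 99% of it.

## V. Numerical example

The effect is present at parameters simulated in [1]. Take $s=16$, $p=0.01$ and $q=2$. Use $m=0.16$, and add one unit of effort exactly when $y>4$. This event has probability $1/2$ given $I=1$, and probability $\mathbb P(Z>1.6)<0.0548$ given $I=0$. The rule has
$$\text{cost}<0.16+0.99(0.0548)+0.005<0.2193,\qquad \text{error}=\tfrac12\Big(\frac1{1.16}+\frac1{2.16}\Big)<0.6626.$$
Hence $\kappa>1.53$, compared with $q/2=1$. At sufficiently small budgets and large $N$, even this unoptimized partial survey removes more than 1.5 times as much error as any two-stage policy with a uniform first stage. By Corollary 1, the asymptotic advantage is absent from 0 dB upward.

## VI. Conclusion and future work

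A symmetric prior does not make a uniform first stage optimal. In large dimension, uniformity fails at low budgets whenever the amplitudes have nonzero mean, and the loss has no bound over the prior parameters. For $q\ge2$, uniformity is justified for zero-mean amplitudes, and for all amplitude means once $r\ge2/q$.

Three questions remain open. The first is whether, for $q\ge2$ and $s>0$, a uniform first stage is optimal at every $r\ge r_c$. The second is the smallest $q$ for which Corollary 1's zero-mean criterion holds; our proof does not cover mean absolute error. The third is how the critical budget depends on the number of stages.

## Appendix A. Proof of Theorem 2

From (2),
$$\log L=\frac{2\sqrt s\,Y+Y^2-sm}{2t}-\frac12\log t,\qquad Y=mx+\sqrt m\,Z.$$
Also $|\pi-p|\le|\log L|/4$. As $m\to0$, it follows that $\mathbb E(\pi-p)^4=O(m^2)$, and that $(\pi-p)/\sqrt m$ converges in law to $\mathcal N(0,p^2(1-p)^2s)$.

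For any $p'>p$ and $b\ge1$,
$$\pi(1-b^{-\rho})\le p'\rho(b-1)+(\pi-p')^+\le p'\rho(b-1)+\frac{(\pi-p)^4}{(p'-p)^3}.$$
A rule of cost at most $r$ has $m\le r$. Hence $1-U(r)\le\rho rp'/p+O(r^2)$. Since $p'>p$ is arbitrary and $U(r)\le(1+r)^{-\rho}$,
$$U(r)=1-\rho r+o(r).\tag{8}$$

Next take the rule $b=t+(\pi-p)^+/(2\rho+2)$, and let $V=\mathbb E[((\pi-p)^+)^2]$. We use
$$b^{-\rho}\le1-\rho(b-1)+\tfrac12\rho(\rho+1)(b-1)^2,$$
together with $\pi\le1$ and $\mathbb E\pi=p$. This gives
$$\begin{aligned}\text{error}+\rho\cdot\text{cost}-1&\le-\frac\rho p\,\mathbb E[(\pi-p)(b-1)]+\frac{\rho(\rho+1)}{2p}\,\mathbb E(b-1)^2\\&\le\frac\rho p\Big((\rho+1)m^2-\frac V{4(\rho+1)}\Big).\end{aligned}$$
Because $s>0$, Fatou's lemma gives $\liminf_{m\to0}V/m>0$. The right side is therefore negative for small $m>0$, which proves $\kappa>\rho$.

The function $(1-U(r))/r$ is upper semicontinuous. It tends to $\rho$ at zero by (8), and to zero at infinity. Its maximizers thus form a nonempty compact subset of $(0,\infty)$. The smallest one satisfies $r_c\le1/\kappa<1/\rho$.

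The line $1-\kappa r$ lies below $U$ and touches it at $0$ and $r_c$, but nowhere in between. By Theorem 1 it equals $J$ on $[0,r_c]$. It is achieved by (5), with the second rule taking no measurements. The gain expansions follow from this formula and (8). ∎

## Appendix B. Marginal value of first-stage effort

### Proof of Lemma 1

Write $H(c,m)=\mathbb E\Psi(\pi,t)$, where
$$\Psi(\pi,t)=\min_{b\ge t}\{\pi b^{-\rho}/p+c(b-1)\}.$$
This function is continuously differentiable. By (3),
$$\Psi_t=c(1-\pi/\ell)^+,\qquad \Psi_{\pi\pi}=-\frac{\gamma c\,b_{c,m}}{\pi^2}\mathbf 1\{\pi>\ell\}\quad(\pi\ne\ell).$$

Realize $Y$ as a Brownian motion with drift $x$ observed up to time $m$. In the observation filtration, $\pi$ is a martingale, and (2) shows that its quadratic variation has rate $\pi^2(1-\pi)^2z^2/t$. Itô's formula applies after mollification, since $\Psi_\pi$ is locally Lipschitz and $\pi$ has no atoms for $m>0$. It gives
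$$\frac{\partial_mH}c=\mathbb E(1-\pi/\ell)^+-\frac\gamma2\,\mathbb E\big[z^2(\pi/\ell)^\gamma(1-\pi)^2;\,\pi>\ell\big].$$
This is positive if $\ell\ge1$. If $\ell<1$, use $\mathbb Eg=(1-p)\mathbb E_0[g/(1-\pi)]$ and $(1-\pi/\ell)/(1-\pi)=1-e^X$. ∎

### Proof of Lemma 2

We differentiate $A$ and $B$ along a common change of variables. It is chosen so that one constant separates the logarithmic derivatives of the two integrands.

*Step 1: Standardization.* Let $\alpha'$ denote the derivative of $\alpha$ with respect to $\log t$. Since $\gamma\le1/2$,
$$\alpha'=1+\frac2{\gamma(1-\ell)}\ge5.$$
This derivative increases with $m$. Since $c\le\rho$, we have $\alpha\le s$ at $m=0$. Therefore
$$\alpha\le s+\alpha'\log t.\tag{9}$$

Put
$$v=m/t,\qquad\delta=\sqrt{s/m},\qquad w=\sqrt{\alpha/v},\qquad\xi=|z|/\sqrt v.$$
Then $X=v(\xi^2-w^2)/2$. Given $I=0$, the density of $\xi$ is proportional to $\psi=e^{-\xi^2/2}\cosh(\delta\xi)$. With $k=(\pi/\ell)^\gamma(1-\pi)$, we have $A/B=(2/\gamma)\tilde A/\tilde B$, where
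$$\tilde A=\int_0^w(1-e^X)\psi\,d\xi,\qquad\tilde B=\int_w^\infty v\xi^2k\psi\,d\xi.$$
For the operator $D=2m\,\partial_m$, taken at fixed $\xi$,
$$D\delta=-\delta,\qquad Dv=2v/t,\qquad Dw=\alpha'/w-w/t.$$

*Step 2: The change of variables.* Define
$$d=\frac{1+t}2,\qquad\chi=1+\frac1t-\frac1d,\qquad\eta=\min\Big\{\alpha',\frac{w^2}d\Big\},\qquad h=w-\frac{\eta d}w.$$
Then $\chi>0$, $0\le h<w$, $\sqrt t\le d$ and $1-v/2=d/t$. With $\omega=\xi/w$, let
$$\vartheta(\xi)=\begin{cases}\omega(2-\omega),&\xi\le w,\\1,&\xi\ge w,\end{cases}\qquad W=\frac{\xi-h\vartheta}d,\qquad V=W-\frac\xi t.$$

For each integrand $g$, Leibniz's rule writes the derivative of its integral as $\int gS\,d\xi$ plus boundary terms, where
$$S=\partial_\xi V+(D+V\partial_\xi)\log g.$$
For $\tilde A$ the boundary terms vanish, because $V(0)=0$ and $g(w)=0$. For $\tilde B$ the boundary term is
$$-(Dw-V(w))g(w)=-(\alpha'-\eta)g(w)/w\le0.$$
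Denote the two functions $S$ by $S_A$ and $S_B$. It suffices to find a constant $S_*$ with $S_A>S_*$ on $(0,w)$ and $S_B\le S_*$ on $(w,\infty)$.

Write a dot for $D+V\partial_\xi$, and put $\tau=\tanh(\delta\xi)$. Direct differentiation gives
$$\begin{aligned}(\log\psi)^{\cdot}&=\xi^2/t-\xi W+\delta\tau\big(W-(1+1/t)\xi\big),\\ \big(\log(1-e^X)\big)^{\cdot}&=v(\alpha'-\xi W)/(e^{-X}-1),\\ \big(\log(v\xi^2)\big)^{\cdot}&=2W/\xi,\\ (\log k)^{\cdot}&=jv(\xi W-1)-2v,\qquad j=\gamma(1-\pi)-\pi.\end{aligned}$$
The following function will occur in both bounds:
$$\begin{aligned}Q(\xi)&=\partial_\xi V+(\log\psi)^{\cdot}+\frac v2(\xi W-\eta)\\&=\frac1d-\frac1t-\frac{v\eta}2-\frac{h\vartheta'}d+\frac{h\xi\vartheta}t-\delta\tau\Big(\chi\xi+\frac{h\vartheta}d\Big).\end{aligned}$$
Here $\vartheta'=\partial_\xi\vartheta$. Finally set
$$S_*=Q(w)+\frac2d\Big(1-\frac hw\Big),\qquad T=\delta\tanh(\delta w),\qquad\Gamma=\chi T-\frac ht-\frac{2h}{dw^2}.$$

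*Step 3: The region $\xi>w$.* Here $\xi W\ge\eta$ and $-1\le j\le\gamma(1-\ell)\le1/2$. We claim that $j(\eta-1)\le2$. If $\eta\ge1$, this follows from $\eta-1\le\alpha'-1=2/(\gamma(1-\ell))$. If $\eta<1$, it follows from $j\ge-1$.

Consequently $(\log k)^{\cdot}\le v(\xi W-\eta)/2$, and
$$S_B\le Q(\xi)+\frac2d\Big(1-\frac h\xi\Big).$$
Using $\delta\tau\ge T$ and $1/w-1/\xi\le(\xi-w)/w^2$, we obtain
$$S_B\le S_*-(\xi-w)\Gamma.\tag{10}$$

*Step 4: The region $0<\xi<w$.* Here $w-\xi\vartheta=(w-\xi)(1+\omega-\omega^2)$. Therefore
$$\frac{\eta-\xi W}{w^2-\xi^2}=\frac1d\Big(1-\frac hw\cdot\frac{1+\omega-\omega^2}{1+\omega}\Big)\ge\frac1d\Big(1-\frac hw\Big)>0.$$
Use $\alpha'\ge\eta$, and apply $1/(e^a-1)>1/a-1/2$ with $a=-X>0$. This gives
$$S_A>Q(\xi)+\frac2d\Big(1-\frac hw\Big).$$
In this region $\delta\tau\le T$, $\vartheta'=2(w-\xi)/w^2$ and $1-\vartheta=(1-\omega)^2$. With $\omega_0=tT/(dw)$, it follows that
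$$S_A>S_*+(w-\xi)\Big[\Gamma-\frac ht(1-\omega)(\omega-\omega_0)\Big].\tag{11}$$
By (10) and (11), it remains to prove
$$\Gamma\ge\frac h{4t}\big((1-\omega_0)^+\big)^2.\tag{12}$$

*Step 5: Proof of (12).* If $h=0$, then $\Gamma=\chi T\ge0$. Suppose that $h>0$, so that $\eta=\alpha'$. Put
$$\epsilon=1-\frac hw=\frac{\alpha'd}{w^2}\in(0,1),\qquad\beta=1-\frac{\sqrt t}d\in[0,1).$$
Since $\alpha'\ge5$, we have $d/w^2\le\epsilon/5$.

The inequality $t\log(t)/m\le\sqrt t\le d$ and (9) give $t\delta^2\ge w^2-\alpha'd=wh$. Also $\tanh a\ge a/\sqrt{1+a^2}$ for $a\ge0$. Hence
$$T\ge\frac{\delta^2w}{\sqrt{1+\delta^2w^2}}\ge\frac h{\sqrt t}\Big(1-\epsilon+\frac t{w^4}\Big)^{-1/2}.$$
Since $t/w^4\le d^2/w^4\le\epsilon/25$, the binomial series yields
$$T\ge\frac h{\sqrt t}(1-0.96\epsilon)^{-1/2}\ge\frac h{\sqrt t}(1+0.48\epsilon+0.34\epsilon^2).$$
We also have
$$\chi\sqrt t=\frac2{1-\beta}-(1-\beta)\ge1+3\beta,\qquad\frac{2t}{dw^2}\le0.4\epsilon,\qquad\omega_0\ge(1-\beta)(1-\epsilon).$$
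Combining these estimates,
$$\frac th\Gamma\ge3\beta+0.34\epsilon^2\ge\frac{(\beta+\epsilon)^2}4\ge\frac{((1-\omega_0)^+)^2}4.$$
This proves (12). Therefore $D\log\tilde A>S_*\ge D\log\tilde B$. ∎

## Appendix C. Proof of Proposition 1

Let
$$\Delta(m)=\mathbb E_1\log L=\tfrac12\big((1+s)m-\log t\big),$$
and assume $p\le1/2$. A rule $b=t+n$ of cost at most $r$ has $\mathbb E_0n\le2(r-m)$. Since $b\le\max\{t,L\}(1+n/L)$, Jensen's inequality gives
$$\frac{1-\text{error}}\rho\le\mathbb E_1\log b\le\Delta(m)+\mathbb E_1\big(\log(t/L)\big)^++\log\big(1+2(r-m)\big).$$

Put $g=s+3\log t$, so that $\log(t/L)=(g-z^2)/2$. Given $I=1$, the variable $z$ is Gaussian with variance $m$. The middle term is thus at most $(g/2)\min\{1,\sqrt{g/m}\}$, which is bounded uniformly in $m$. Also $\log t\ge\log(1+r)-\log(1+r-m)$.

The logarithmic terms in $r-m$ are dominated by the linear term $-(1+s)(r-m)/2$. Hence there is a constant $C(s)$ such that
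$$\frac{1-U(r)}\rho\le\frac{(1+s)r}2-\frac12\log(1+r)+C(s)\le\frac{(1+s)r}2-1,\tag{13}$$
where the last inequality holds for all $r\ge r_1(s)$.

Fix such an $r$. Choose $m\ge r$ so large that $r\Delta(m)/(m+2)>(1+s)r/2-1$. Then choose $K$ so large that $b=t+\min\{L,K\}$ satisfies $\mathbb E_1\log b\ge\Delta(m)$. For $p\le1/K$, this rule has cost at most $m+2$. Its error does not depend on $p$, and $(1-\text{error})/\rho\to\mathbb E_1\log b$ as $\rho\to0$.

Apply the rule to a fraction $r/(m+2)$ of the components. For small $\rho$ this gives $(1-J(r))/\rho>(1+s)r/2-1$. Comparison with (13) completes the proof. ∎

## Appendix D. Proof of Theorem 4

Given $I=1$, equation (2) becomes
$$\log L=\frac{sm}2+\sqrt{smt}\,Z+\frac{mZ^2-\log t}2.$$
Its mean lies between $sm/2$ and $(s+1)m/2$, and its variance is $smt+m^2/2$.

Let $1<\theta'<\theta$. Use $m=\theta'r_0$, and add effort $\sqrt{\log s}$ exactly when $L>s$. Chebyshev's inequality gives $\mathbb P_1(L>s)\to1$, so the error tends to zero. Markov's inequality gives $\mathbb P_0(L>s)\le1/s$. The cost is therefore at most $\theta'r_0+2\sqrt{\log s}/s$, which is eventually below $\theta r_0$. Hence $U(\theta r_0)\to0$ for every $\theta>1$, and
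$$\liminf\kappa r_0\ge1.\tag{14}$$

Now let $\theta<\theta'<1$, and consider any rule of cost at most $r\le\theta r_0$. We have $m\le r$ and $\mathbb E_0(b-1)\le r/(1-p)$. Split according to whether $L>s^{\theta'}$, and use $1-b^{-\rho}\le\min\{1,\rho(b-1)\}$. For large $s$,
$$\begin{aligned}\mathbb E_1(1-b^{-\rho})&\le\mathbb P_1(L>s^{\theta'})+\rho s^{\theta'}\mathbb E_0(b-1)\\&\le\frac{smt+m^2/2}{\big(\theta'\log s-(s+1)m/2\big)^2}+\frac{\rho s^{\theta'}r}{1-p}=O\Big(\frac{rs}{\log^2s}\Big),\end{aligned}$$
uniformly over these rules and budgets. Thus $U(\theta r_0)\to1$, and $(1-U(r))/r=o(1/r_0)$ uniformly on $(0,\theta r_0]$.

By (14), we eventually have $r_c>\theta r_0$, for every fixed $\theta<1$. Together with $\kappa r_c\le1$ and (14), this gives $r_c\sim r_0$ and $\kappa\sim1/r_0$.

Theorem 2 now yields $J(\theta r_0)=1-\kappa\theta r_0\to1-\theta$ for $\theta<1$. The case $\theta\ge1$ follows because $J$ is nonnegative and nonincreasing. Finally, $U(\theta r_0)/J(\theta r_0)\to1/(1-\theta)$ for $\theta<1$, and this is unbounded as $\theta\uparrow1$. ∎
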